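# AN OPTIMAL LOWER BOUND IN FIXED DIMENSION FOR DETERMINISTIC SPLITTING METHODS WITH VARIABLE PENALTIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much can the alternating directions method gain by adapting its penalty matrix? We consider problems with $r$ coupling constraints whose two operators are gradients of smooth strongly convex functions with condition number $\kappa$, where $n=\min\{r,\sqrt\kappa\}\ge100$. For every deterministic method that learns about the operators only by solving subproblems, we construct one problem, with a solution in the unit ball, on which the error after $k$ iterations is at least $\frac13\,2^{-2200k/n}$ for all $k$. The penalties may be arbitrary positive definite matrices, or even arbitrary maximal monotone operators. Classical methods match the bound, so the complexity of this class is of order $n\log(1/\varepsilon)$ for $\varepsilon\le1/\kappa$. For monotone variational inequalities with 1-Lipschitz operators and a solution in the unit ball, the order is $r\log(1/\varepsilon)$ when $r\ge100$ and $\varepsilon\le r^{-3}$.

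*Key words:* Monotone variational inequalities, Alternating directions method, Variable penalty, Lower complexity bound.

## 1. Introduction

A variational inequality with separable structure asks for $(x^*,y^*)\in\Omega$ such that

$$(x-x^*)^Tf(x^*)+(y-y^*)^Tg(y^*)\ge0,\qquad\forall\,(x,y)\in\Omega,\tag{1}$$

where $f$ and $g$ are monotone, $\mathcal X$ and $\mathcal Y$ are closed and convex, and

$$\Omega=\{(x,y)\mid x\in\mathcal X,\ y\in\mathcal Y,\ Ax+By=b\},\qquad b\in\mathcal R^r .$$

The alternating directions method (ADM) [4] treats $f$ and $g$ separately. With penalty matrices $H_k\succ0$, it finds $x^{k+1}\in\mathcal X$ and then $y^{k+1}\in\mathcal Y$ from

$$(x-x^{k+1})^T\big(f(x^{k+1})-A^T[\lambda^k-H_k(Ax^{k+1}+By^k-b)]\big)\ge0,\quad\forall x\in\mathcal X,\tag{2}$$

$$(y-y^{k+1})^T\big(g(y^{k+1})-B^T[\lambda^k-H_k(Ax^{k+1}+By^{k+1}-b)]\big)\ge0,\quad\forall y\in\mathcal Y,\tag{3}$$

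and sets

$$\lambda^{k+1}=\lambda^k-\gamma H_k(Ax^{k+1}+By^{k+1}-b).\tag{4}$$

Kontogiorgis and Meyer [9] proved convergence for eventually nonincreasing matrices. He, Wang and Yang [7] allowed summable relative changes in both directions and adjusted the blocks of $H_k$ by balancing residuals, as in [8]. Later rules estimate curvature [19] or assign a penalty to each constraint [17, 20]. Under second-order smoothness and further local assumptions, such a rule can converge superlinearly [20]. These results raise the question of how fast the best possible rule can be.

The lower bounds known to us do not answer it. The bounds of [5, 14] concern fixed parameters. Woodworth and Srebro [18] and Li and Lin [11] allow varying scalar parameters, and Arjevani and Shamir [1] allow a restricted class of local computations. The hard problems of [1, 11, 18] need a dimension that grows with the number of iterations. They therefore say nothing about the regime $k\gg r$, in which a rule has had time to learn a full matrix.

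In fixed dimension, Nemirovski and Yudin [13] give lower bounds for gradient and subgradient methods. These do not apply to subproblems either, since one subproblem with a vanishing penalty minimizes a function outright.

In this paper, we prove a lower bound for all deterministic penalty rules that use only the subproblem answers. If $n=\min\{r,\sqrt\kappa\}\ge100$, such a rule needs at least a constant times

$$\min\{r,\sqrt\kappa\}\,\log(1/\varepsilon)\tag{5}$$

iterations to reach error $\varepsilon\le1/10$ on some smooth strongly convex problem with condition number $\kappa$. This remains true if each operator may be solved exactly against any maximal monotone model of the other.

The bound is matched by ADM with a fixed penalty when $r\ge\sqrt\kappa$, and by the center of gravity method when $r<\sqrt\kappa$ and $\varepsilon\le1/\kappa$. These upper bounds are classical; the contribution is the lower bound. It also covers plain gradient methods, for which the bound in [13, Chapter 7] has the form (5) only up to a logarithmic factor in $n$.

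The proof uses several known ideas:

- resisting oracles and repeated localization [13];
- fresh orthogonal directions passed between two functions [1, 18];
- convex interpolation [3, 15];
- the freezing of nearly violated constraints, from discrepancy theory [2, 12];
- a determinant potential, as in [16].

The new step is a way of answering an arbitrary subproblem that increases this potential by only a constant. It allows the $r$ dimensions to be reused indefinitely.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\log$ is the natural logarithm. We put $\delta=\kappa^{-1/2}$ and $\theta=(1-\delta)/(1+\delta)$. The class $\mathcal F_\delta$ consists of the $\delta$-strongly convex functions on $\mathcal R^r$ with $1/\delta$-Lipschitz gradient. Other constants with the same ratio $\kappa$ reduce to these by scaling.

## 2. The General Structure of the Methods

The hard problems have $A=I$, $B=-I$, $b=0$ and $\mathcal X=\mathcal Y=\mathcal R^r$. The error function used in [7] is then

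$$e(w)=\big(f(x)-\lambda,\ g(y)+\lambda,\ x-y\big),\qquad w=(x,y,\lambda).\tag{6}$$

Let $\mathcal P(r,\kappa)$ be the set of these problems with $f=\nabla\varphi_+$, $g=\nabla\varphi_-$ and $\varphi_\pm\in\mathcal F_\delta$, whose unique solution $(y^*,y^*,\lambda^*)$ satisfies $\|y^*\|\le1$ and $\|\lambda^*\|\le1$.

**General Splitting Method**

**Step 0.** Set $k=1$.

**Step 1.** Choose a maximal monotone operator $N_k^+$ on $\mathcal R^r$. Receive the solution $\xi$ of $0\in f(\xi)+N_k^+(\xi)$, together with $f(\xi)$ and $\varphi_+(\xi)$.

**Step 2.** Choose a maximal monotone operator $N_k^-$. Receive the solution $\xi$ of $0\in g(\xi)+N_k^-(\xi)$, together with $g(\xi)$ and $\varphi_-(\xi)$.

**Step 3.** Announce any point $w^k=(x^k,y^k,\lambda^k)$. Increase $k$ by one and return to Step 1.

On $\mathcal P(r,\kappa)$, each subproblem has exactly one solution, because its operator is maximal and strongly monotone.

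**Remark 1.** Iteration (2)–(4) is the case

$$N^+(\xi)=H_k(\xi-y^k)-\lambda^k,\qquad N^-(\xi)=H_k(\xi-x^{k+1})+\lambda^k.$$

No bound on $H_k$, on its variation or on $\gamma$ is imposed. The scheme also includes nonsymmetric positive definite penalties, relaxation, extrapolation, restarts and convex nonquadratic penalties.

**Remark 2.** If $N$ is the normal cone of a single point, the subproblem evaluates the operator at that point. A method that solves $K$ subproblems in any order fits into $K$ iterations of the scheme.

We use two assumptions.

**Assumption A.** Every choice made by the method is a deterministic function of the answers already received and of problem-independent parameters, such as $r$, $\kappa$ and a target accuracy.

**Assumption B.** $n=\min\{r,\sqrt\kappa\}\ge100$.

Assumption A places no limit on computation or memory. The self-adaptive rule of [7] satisfies it.

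## 3. Some Preparations for the Complexity Analysis

We will answer the subproblems one at a time while keeping a provisional solution consistent with every answer. This section provides the tools.

For a triple $t=(p,s,v)\in\mathcal R^r\times\mathcal R^r\times\mathcal R$, write

$$\ell_t(\xi)=v+s^T(\xi-p),\qquad D(t,t')=v-\ell_{t'}(p).$$

A convex function $h$ *fits* $t$ if $h(p)=v$ and $h\ge\ell_t$. A family of triples is *compatible* if $D(t,t')\ge0$ for all its members $t,t'$. Triples fitted by one function are compatible. Conversely, a nonempty compatible family, finite or infinite, is fitted by the closed proper convex function $\sup_t\ell_t$.

The first lemma is a form of the reduction in [15].

**Lemma 1.** *For a closed proper convex function $h$, let*

$$\varphi_h(y)=\frac\delta2\|y\|^2+(1-\delta^2)\min_\xi\Big\{h(\xi)+\frac1{2\delta}\|y-\xi\|^2\Big\}.$$

*Then $\varphi_h\in\mathcal F_\delta$. For each $y$ there is exactly one triple $(p,s,v)$ fitted by $h$ with $y=p+\delta s$, and*

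$$\nabla\varphi_h(y)=s+\delta p,\qquad\varphi_h(y)=\frac\delta2\|y\|^2+(1-\delta^2)\Big(v+\frac\delta2\|s\|^2\Big).\tag{7}$$

*Proof.* The minimum is the Moreau envelope of $h$, which is convex and has a $1/\delta$-Lipschitz gradient. Since $\delta+(1-\delta^2)/\delta=1/\delta$, we get $\varphi_h\in\mathcal F_\delta$. The unique minimizer $p$ is characterized by $s=(y-p)/\delta\in\partial h(p)$, and the gradient of the envelope is $s$. This gives (7). ∎

We call $\sigma=+1$ and $\sigma=-1$ the two *sides*; they correspond to $f$ and $g$. The provisional solution is described by vectors $Y,\Lambda\in\mathcal R^r$ and numbers $v_+,v_-$. These determine two triples

$$t_\sigma=(p_\sigma,s_\sigma,v_\sigma),\qquad p_\sigma=Y-\sigma\delta\Lambda,\qquad s_\sigma=\sigma\Lambda-\delta Y .$$

Note that

$$p_\sigma+\delta s_\sigma=(1-\delta^2)Y,\qquad s_\sigma+\delta p_\sigma=\sigma(1-\delta^2)\Lambda .$$

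Hence, if $h_\sigma$ fits $t_\sigma$ for both sides, the problem with $\varphi_\sigma=\varphi_{h_\sigma}$ has the solution

$$y^*=(1-\delta^2)Y,\qquad\lambda^*=(1-\delta^2)\Lambda.\tag{8}$$

The answers on side $\sigma$ are recorded as a family $\mathcal T_\sigma$ of triples. Each $t=(p,s,v)\in\mathcal T_\sigma$ gives two *constraints*. A constraint $c$ has a normal $\nu_c$, a reference vector $\bar\nu_c$ and a margin $M_c$:

$$(\nu_c,\bar\nu_c,M_c)=\big(p,\ p_\sigma,\ D(t,t_\sigma)\big)\qquad\text{or}\qquad\big(s,\ s_\sigma,\ D(t_\sigma,t)\big).$$

We call these the first and the second kind. The normal is fixed, while the reference vector and the margin change with the provisional solution.

Let $d$ be a unit vector orthogonal to $Y$ and $\Lambda$. A *move* along $d$, with length $a>0$ and sign $\tau=\pm1$, is the update

$$Y\leftarrow Y+ad,\qquad\Lambda\leftarrow\Lambda+\tau ad,\qquad v_\sigma\leftarrow v_\sigma+\tfrac12\omega\alpha^2,$$

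where, on side $\sigma$, we put $\omega=\sigma\tau$ and $\alpha=(1-\omega\delta)a$.

**Lemma 2.** *A move changes the margin of a constraint $c$ on side $\sigma$ by*

$$\tfrac12\omega\alpha^2-\omega\alpha\,d^T\nu_c\quad\text{(first kind)},\qquad\tfrac12\omega\alpha^2-\alpha\,d^T\nu_c\quad\text{(second kind)}.$$

*Proof.* The move adds $\alpha d$ to $p_\sigma$ and $\omega\alpha d$ to $s_\sigma$, and $d$ is orthogonal to both vectors beforehand. Thus $v-v_\sigma-s_\sigma^T(p-p_\sigma)$ changes by $-\frac12\omega\alpha^2-\omega\alpha d^Tp+\omega\alpha^2$. Likewise, $v_\sigma-v-s^T(p_\sigma-p)$ changes by $\frac12\omega\alpha^2-\alpha d^Ts$. ∎

A move orthogonal to the normals therefore transfers margin from one side to the other, with a loss factor $\theta^2$. After about $r$ answers, such a direction need no longer exist. To measure the room that remains, we keep a scale $\rho>0$ and a finite list of pairs $(\nu,\eta)$, each consisting of a vector and a positive weight. Define

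$$P=I+\rho^2\sum_{(\nu,\eta)}\frac{\nu\nu^T}{\eta^2},\qquad E=\{z\mid z^TPz\le\rho^2\},$$

$$\|\nu\|_*=\max_{z\in E}\nu^Tz=\rho\,(\nu^TP^{-1}\nu)^{1/2}.$$

The following facts are immediate from $P\succeq I$, from $P\succeq\rho^2\nu\nu^T/\eta^2$ for listed pairs, and from the rank-one determinant formula.

**(P1)** $\|\nu\|_*\le\rho\|\nu\|$ for all $\nu$, and $\|z\|\le\rho$ for $z\in E$.

**(P2)** $\|\nu\|_*\le\eta$ for every listed pair $(\nu,\eta)$.

**(P3)** Appending $(\nu,\eta)$ multiplies $\det P$ by $1+\|\nu\|_*^2/\eta^2$ and does not increase the norm $\|\cdot\|_*$.

The next lemma is the key step. It constructs a function for which every possible answer leaves enough margin.

**Lemma 3.** *Suppose that $\mathcal T_\sigma$ is finite and compatible, and that every constraint on side $\sigma$ satisfies*

$$M_c\ge0,\qquad\|\nu_c-\bar\nu_c\|_*\le M_c+3\rho^2.\tag{9}$$

*Then the convex function*

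$$h(\xi)=\max\Big\{\ell_{t_\sigma}(\xi),\ \ \ell_{t_\sigma}(\xi)+\|\xi-p_\sigma\|_*-3\rho^2,\ \ \max_{t\in\mathcal T_\sigma}\ell_t(\xi)\Big\}\tag{10}$$

*fits all of $\mathcal T_\sigma$. Moreover, the two constraints of any triple fitted by $h$ satisfy (9).*

*Proof.* Let $t=(p,s,v)\in\mathcal T_\sigma$. At $\xi=p$, the first two terms of (10) are at most $v$, by (9) for the constraint of the first kind. The third term equals $v$ by compatibility. Since $h\ge\ell_t$, the function $h$ fits $t$. It also fits $t_\sigma$, because $\ell_t(p_\sigma)=v_\sigma-D(t_\sigma,t)\le v_\sigma$ for every $t\in\mathcal T_\sigma$.

Next, we claim that

$$h(p_\sigma+z)\le\ell_{t_\sigma}(p_\sigma+z)+3\rho^2,\qquad\forall z\in E.\tag{11}$$

For the second term of (10), this follows from $\|z\|_*\le\rho^2$. For $t\in\mathcal T_\sigma$, (9) for the constraint of the second kind gives

$$\ell_t(p_\sigma+z)-\ell_{t_\sigma}(p_\sigma+z)=(s-s_\sigma)^Tz-D(t_\sigma,t)\le3\rho^2.$$

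This proves (11).

Now let $t=(p,s,v)$ be any triple fitted by $h$. Its margins are nonnegative, since $h$ also fits $t_\sigma$. By (10),

$$D(t,t_\sigma)=h(p)-\ell_{t_\sigma}(p)\ge\|p-p_\sigma\|_*-3\rho^2 .$$

From $\ell_t\le h$ and (11), we get $(s-s_\sigma)^Tz\le D(t_\sigma,t)+3\rho^2$ for all $z\in E$. Maximizing over $z$ completes the proof. ∎

## 4. The Main Theorem and Its Proof

**Theorem 1.** *Under Assumptions A and B, for every general splitting method there is a problem in $\mathcal P(r,\kappa)$ on which*

$$\|y^k-y^*\|\ge\frac13\,2^{-2200\,k/n},\qquad\forall k\ge1.\tag{12}$$

Put $m=\lfloor n/50\rfloor$. Then $\delta\le1/100$, $m\ge2$, $m\ge n/100$, $m\le r/50$ and $\delta m\le1/50$. In particular,

$$\theta^{2j}\ge1-4\delta j\ge\tfrac23,\qquad0\le j\le4m.\tag{13}$$

We use two operations on the list. To *mark* is to append $(Y,\rho^2)$ and $(\Lambda,\rho^2)$. To *shrink* is to halve $\rho$ and then mark.

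The construction runs in stages, each of which answers $m$ iterations of the method.

**Construction of the Answers**

**Step 0.** Set $Y=\Lambda=0$, $v_\pm=0$ and $\rho=2/(5\sqrt m)$. Start with empty families $\mathcal T_\pm$ and an empty list, and mark.

**Step 1.** While $P$ has more than $r/2$ eigenvalues greater than 2, shrink. Then let $W$ be the span of the eigenvectors with eigenvalues at most 2.

Call the constraints present at this moment *old*, and those created later in the stage *new*. The *drift* of an old constraint is the sum, over the moves of this stage, of the terms in Lemma 2 that contain $\nu_c$. An old constraint with weight $\eta_c$ is *critical* if its drift has absolute value at least $2\eta_c$.

**Step 2.** For $j=1,\dots,4m$, do the following.

(a) Choose a unit vector $d_j\in W$ orthogonal to $Y$, $\Lambda$ and $d_1,\dots,d_{j-1}$, to the normals of all new and all critical constraints, and to the points $y^k$ announced so far in this stage.

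(b) Move along $d_j$ with sign $\tau_j=(-1)^j$ and length

$$a_j=\rho\,\theta^{j-1}\quad(j<4m),\qquad a_{4m}=\tfrac12\rho\,\theta^{4m-1}.$$

Then mark.

(c) If $j\le2m$, answer the next subproblem, which belongs to side $\sigma=-\tau_j$. Solve it for $\varphi_h$, with $h$ given by (10). Add to $\mathcal T_\sigma$ the triple that Lemma 1 assigns to its solution. Append each of the two new constraints to the list as $(\nu_c,\eta_c)$, where

$$\eta_c=\tfrac15\big(M_c+\tfrac1{16}\rho^2\big).\tag{14}$$

**Step 3.** Halve every weight in the list, and shrink four times. Begin the next stage at Step 1.

We first check that a stage can be completed.

**Lemma 4.** *Suppose that, on entering Step 2, both families $\mathcal T_\sigma$ are compatible and*

$$M_c\ge10\eta_c,\qquad\eta_c\ge\rho^2\qquad\text{for every constraint }c.\tag{15}$$

*Then the directions $d_j$ exist, and Lemma 3 applies at each answer. After Step 3, the families are compatible and (15) holds again.*

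*Proof.* We argue by induction on $j$. Write $\omega_j,\alpha_j$ for the quantities of move $j$ on side $\sigma$, and put

$$G_\sigma(j)=\tfrac12\sum_{i\le j}\omega_i\alpha_i^2 .$$

*The common part of the margins.* Move $j$ raises $G_\sigma$ by $\frac12(1-\delta)^2a_j^2$ if $\tau_j=\sigma$. Otherwise it lowers $G_\sigma$ by $\frac12(1+\delta)^2a_j^2$. For $j+1<4m$, we have $(1+\delta)a_{j+1}=(1-\delta)a_j$, so a rise at move $j$ is cancelled exactly at move $j+1$.

Consequently, $G_\sigma(j)$ takes its minimum over the stage at every $j<4m$ with $\tau_j=-\sigma$. These indices include all the moments at which side $\sigma$ is answered. The minimum is $-\frac12(1+\delta)^2\rho^2$ for $\sigma=+1$ and $0$ for $\sigma=-1$. In particular,

$$|G_\sigma(j)|\le\rho^2.\tag{16}$$

Let $\bar a=\rho\theta^{4m-1}$. After the last move, which has length $\bar a/2$, the quantity $G_+$ exceeds its minimum by $\frac18(1-\delta)^2\bar a^2$. The quantity $G_-$ exceeds its minimum by $\frac38(1+\delta)^2\bar a^2$. By (13), both excesses are at least $\rho^2/16$.

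*New constraints.* Let $M_c^0\ge0$ be the margin of a new constraint when it is created. All later directions in the stage are orthogonal to its normal. By Lemma 2, its margin follows $G_\sigma$. Hence

$$M_c\ge M_c^0\ \text{ during the stage},\qquad M_c\ge M_c^0+\tfrac1{16}\rho^2=5\eta_c\ \text{ at its end}.\tag{17}$$

*Old constraints.* The choice of $W$ gives

$$\sum_{c\text{ old}}\frac{(\nu_c^Tz)^2}{\eta_c^2}\le\frac{\|z\|^2}{\rho^2},\qquad\forall z\in W.\tag{18}$$

The drift of $c$ equals $-\nu_c^TV$, where $V=\sum_i\omega_i\alpha_id_i$ for the first kind and $V=\sum_i\alpha_id_i$ for the second. There are four such vectors, one for each side and kind. Each lies in $W$ and satisfies $\|V\|^2\le4m(1+\delta)^2\rho^2$. By (18), at most $4(1+\delta)^2m\le5m$ constraints are critical.

Also by (18), one move changes a drift by at most $(1+\delta)\eta_c$. Once a constraint is critical, its drift no longer changes. Thus every drift has absolute value at most $4\eta_c$. Together with (15) and (16), this gives

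$$M_c\ge10\eta_c-4\eta_c-\rho^2\ge5\eta_c\tag{19}$$

throughout the stage.

*Existence of the directions.* Step 2(a) imposes at most

$$2+(4m-1)+4m+5m+m\le15m<r/2$$

linear conditions. Since $\dim W\ge r/2$, a suitable $d_j$ exists.

*The hypothesis of Lemma 3.* Each answer follows a marking. By (P2), $\|Y\|_*\le\rho^2$ and $\|\Lambda\|_*\le\rho^2$, and so

$$\|\bar\nu_c\|_*\le(1+\delta)\rho^2\le2\rho^2.\tag{20}$$

For old constraints, (P2) and (19) give $\|\nu_c\|_*\le M_c$. For new ones, (P2), (14) and (17) give $\|\nu_c\|_*\le M_c+\rho^2$. Hence (9) holds. The function (10) fits the earlier triples and the new one, so $\mathcal T_\sigma$ stays compatible.

*The end of the stage.* By (17) and (19), all margins are at least $5\eta_c$ before Step 3. They are therefore at least $10\eta_c$ after the weights are halved. The halved weights of all constraints are at least $\rho^2/160\ge(\rho/16)^2$. Thus (15) holds after the four shrinkings. ∎

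Condition (15) is vacuous in the first stage, and Step 1 preserves it. It remains to show that Step 1 terminates and does not shrink too often.

**Lemma 5.** *Every execution of Step 1 terminates. If $\rho_i$ is the scale in Step 2 of stage $i$, then $\rho_1=2/(5\sqrt m)$ and*

$$\rho_{i+1}\le\rho_i/16,\qquad\rho_i\ge2^{-22(i-1)}\rho_1.\tag{21}$$

*Proof.* Let $\Phi=\log\det P\ge0$. Initially $P=I$, so $\Phi=0$ and the first stage needs no shrinking in Step 1. We bound each possible increase of $\Phi$, using (P3).

- Before a move, $\|Y\|_*$ and $\|\Lambda\|_*$ are at most $\rho^2$. After it, they are at most $2\rho^2$ by (P1). The subsequent marking adds at most $2\log5$.
- A new constraint satisfies $\|\nu_c\|_*\le M_c+5\rho^2\le400\eta_c$, by Lemma 3, (20) and (14). Appending it adds at most $\log(1+400^2)<12$.
- Halving all weights adds at most $r\log4$.
- Halving $\rho$ does not increase $\Phi$. At that point, $Y$ and $\Lambda$ are listed with weights at most $4\rho^2$, in terms of the new scale. The marking in a shrinking therefore adds at most $2\log17$.

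A stage has $4m$ moves and $4m$ new constraints. Hence Steps 2 and 3 increase $\Phi$ by at most

$$8m\log5+48m+r\log4+8\log17\le3r,$$

where we used $m\le r/50$ and $r\ge100$.

In Step 1, more than $r/2$ eigenvalues have the form $1+u$ with $u>1$. Halving $\rho$ replaces each of them by $1+u/4$, dividing it by at least $8/5$. So each shrinking in Step 1 decreases $\Phi$ by at least

$$\frac r2\log\frac85-2\log17\ge\frac r6 .$$

Since $\Phi\ge0$, the first $i$ executions of Step 1 contain at most $18(i-1)$ shrinkings in total. The first $i-1$ executions of Step 3 contain another $4(i-1)$. This proves (21). ∎

We can now assemble the problem.

*Proof of Theorem 1.* By Lemmas 4 and 5, the construction continues indefinitely. The directions within a stage are orthonormal. Thus stage $i$ displaces each of $Y$ and $\Lambda$ by at most $2\sqrt m\,\rho_i$. By (16), it changes $v_\pm$ by at most $\rho_i^2$. In view of (21), the provisional solution converges, and its limit satisfies

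$$\|Y^*\|,\ \|\Lambda^*\|\le2\sqrt m\,\rho_1\cdot\tfrac{16}{15}<1 .$$

Every margin is nonnegative at the end of every stage after its creation, and hence also in the limit. On each side, all the recorded triples together with the limit of $t_\sigma$ therefore form a compatible family. Let $h_\sigma$ fit this family, and put $\varphi_\sigma=\varphi_{h_\sigma}$. By Lemma 1 and (8), this defines a problem in $\mathcal P(r,\kappa)$ with $y^*=(1-\delta^2)Y^*$.

By (7), $\varphi_\sigma$ has the reported value and gradient at each point returned on side $\sigma$. That point therefore solves the corresponding subproblem for $\varphi_\sigma$, and the solution is unique. By Assumption A and induction, the method applied to this one problem receives exactly the answers constructed above.

Suppose that iteration $k$ belongs to stage $i$, so that $i=\lceil k/m\rceil$. Let $\Pi$ be the orthogonal projection onto the span of the directions $d_j$ of that stage with $2m<j<4m$. These directions were chosen after $y^k$ was announced, so $\Pi y^k=0$. At the end of the stage, $d_j^TY=a_j$. By (13),

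$$\|\Pi Y\|^2\ge(2m-1)\cdot\tfrac23\rho_i^2\ge m\rho_i^2 .$$

All later stages together displace $Y$ by at most $\frac2{15}\sqrt m\,\rho_i$. Therefore

$$\|y^k-y^*\|\ge\|\Pi y^*\|\ge(1-\delta^2)\tfrac{13}{15}\sqrt m\,\rho_i\ge\tfrac56\sqrt m\,\rho_i\ge\tfrac13\,2^{-22(i-1)}.$$

Finally, $i-1\le k/m\le100k/n$, which gives (12). ∎

## 5. Optimality and Further Consequences

We first recall the center of gravity method [10] in the form that we need.

**Lemma 6.** *Let $F:\mathcal R^r\to\mathcal R^r$ be $\mu$-strongly monotone and $L$-Lipschitz, with its zero $y^*$ in the unit ball. Let $0<\zeta\le1$. Then $O(r\log(2L/(\mu\zeta)))$ evaluations of $F$ suffice to find $z$ with $\|z\|\le2$ and $\|F(z)\|\le L\zeta$.*

*Proof.* Start with the ball of radius 2. Evaluate $F$ at the centroid $z$ of the current body. Unless $F(z)=0$, intersect the body with $\{y\mid F(z)^T(y-z)\le0\}$. Grünbaum's theorem [6] states that a halfspace whose boundary passes through the centroid contains at most a fraction $1-1/\mathrm e$ of the volume.

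If $\|z-y^*\|>\zeta$ and $\|y-y^*\|\le\mu\zeta/L$, then

$$F(z)^T(y-z)\le L\|z-y^*\|\,\|y-y^*\|-\mu\|z-y^*\|^2\le0 .$$

So the ball of radius $\mu\zeta/L$ about $y^*$ survives until some centroid is within $\zeta$ of $y^*$. Comparing volumes, this happens within the stated number of steps. Return the centroid with the smallest residual. ∎

By the *complexity* of a task, we mean the least number of iterations in which one general splitting method satisfying Assumption A completes it on every problem in the class. For general monotone operators, no function values are returned, and the method must pose solvable subproblems.

**Theorem 2.** *The following hold with absolute constants.*

*(a) Under Assumption B, the complexity of reaching $\|y^k-y^*\|\le\varepsilon$ on $\mathcal P(r,\kappa)$ is*

$$\Theta\big(\min\{r,\sqrt\kappa\}\log(1/\varepsilon)\big),\qquad0<\varepsilon\le1/\kappa .$$

*If $r\ge\sqrt\kappa$, this holds for all $\varepsilon\le1/10$ and is attained by (2)–(4) with $H_k\equiv I$ and $\gamma=1$.*

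*(b) Let $r\ge100$ and $0<\varepsilon\le r^{-3}$. Consider the problems (6) with monotone 1-Lipschitz operators $f,g$ that have a solution with $\|y^*\|\le1$. The complexity of reaching $\|e(w^k)\|\le\varepsilon$ is $\Theta(r\log(1/\varepsilon))$.*

*Proof.* (a) Theorem 1 gives the lower bound $\frac n{2200}\log_2\frac1{3\varepsilon}$.

For the first upper bound, run (2)–(4) with $H_k=I$, $\gamma=1$ and $y^0=\lambda^0=0$. Put $R_f=2(I+f)^{-1}-I$, and define $R_g$ in the same way. For gradients of functions in $\mathcal F_\delta$, these maps are $\theta$-Lipschitz [5]. The vectors $z^k=y^k-\lambda^k$, $k\ge1$, satisfy

$$y^k=(I+g)^{-1}z^k,\qquad z^{k+1}=\tfrac12(z^k+R_fR_gz^k).$$

The fixed point of this recursion is $z^*=y^*-\lambda^*$. Since $z^1=(I+f)^{-1}(0)$ and $y^*=(I+f)^{-1}(y^*+\lambda^*)$, we have $\|z^1-z^*\|\le3$. As $(1+\theta^2)/2\le1-\delta$, it follows that

$$\|y^k-y^*\|\le3(1-\delta)^{k-1}.$$

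This gives $O(\sqrt\kappa\log(1/\varepsilon))$ iterations.

For the second upper bound, apply Lemma 6 to $F=f+g$ with $\zeta=\varepsilon/\kappa$. By strong monotonicity, its output is within $\varepsilon$ of $y^*$. When $\varepsilon\le1/\kappa$, this takes $O(r\log(1/\varepsilon))$ iterations.

(b) For the upper bound, apply Lemma 6 to $F=f+g+\frac\varepsilon4I$, with $L=3$ and $\zeta=\varepsilon/6$. By monotonicity, the zero of $F$ has norm at most $\|y^*\|\le1$. The output $z$ satisfies $\|f(z)+g(z)\|\le\varepsilon$, so we announce $w=(z,z,f(z))$.

For the lower bound, take $\kappa=r^2$ and multiply both operators of a problem in $\mathcal P(r,\kappa)$ by $1/r$. This does not change the class of available subproblems. The scaled operators are 1-Lipschitz, and their sum is $2r^{-2}$-strongly monotone. For the scaled problem,

$$2r^{-2}\|y-y^*\|\le\|f(y)+g(y)\|\le\sqrt3\,\|e(w)\| .$$

Theorem 1 thus yields a problem with $\|e(w^k)\|\ge\frac1{3r^2}2^{-2200k/r}$. Since $3r^2\varepsilon\le\varepsilon^{1/4}$, the lower bound follows. ∎

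Some penalty rules use second derivatives. Without additional regularity, this information does not change the worst case.

**Theorem 3.** *Let Assumptions A and B hold, and suppose that each answer also includes all higher derivatives of the function at the returned point. For every such method and every $K$, there is a problem in $\mathcal P(r,4\kappa)$ on which (12) holds for $1\le k\le K$. Each of its two functions is quadratic near every point returned for it in these iterations.*

*Proof.* Always report the Hessian $I$ and zero derivatives of higher order. This turns the method into one covered by Theorem 1, which supplies functions $\varphi_\pm\in\mathcal F_\delta$. We modify them so that the reports become true.

Put $\delta'=\delta/2$. For any $\varphi\in\mathcal F_\delta$ and any $y$, define a triple $t(y)$ by solving $y=p+\delta's$ and (7), with $\delta'$ in place of $\delta$. For $\psi=\varphi-\frac{\delta'}2\|\cdot\|^2$, direct substitution gives $\nabla\psi(y)=(1-\delta'^2)s$ and

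$$D(t(y),t(y'))=\frac{\psi(y)-\psi(y')-\nabla\psi(y')^T(y-y')}{1-\delta'^2}-\frac{\delta'}2\|s-s'\|^2 .$$

The function $\psi$ is strongly convex, and its gradient has a Lipschitz constant $L<1/\delta'-\delta'$. The numerator is at least $\|\nabla\psi(y)-\nabla\psi(y')\|^2/(2L)$. Hence $D(t(y),t(y'))>0$ whenever $y\ne y'$.

Let $Z$ consist of $y^*$ and the points returned on side $\sigma$ in the first $K$ iterations. On a small ball about each $z\in Z$, take the triples of the quadratic

$$\varphi_\sigma(z)+\nabla\varphi_\sigma(z)^T(y-z)+\tfrac12\|y-z\|^2 .$$

Triples from the same ball are compatible, because this quadratic belongs to $\mathcal F_\delta$. For sufficiently small balls, triples from different balls are compatible by the strict inequality above and continuity.

Lemma 1 now gives a function in $\mathcal F_{\delta'}$ that equals these quadratics on the balls. Carry out this replacement on both sides. The solution and the answers in the first $K$ iterations are unchanged, and the reported derivatives are correct. ∎

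**Conclusion.** For $\min\{r,\sqrt\kappa\}\ge100$ and $\varepsilon\le1/\kappa$, deterministic splitting methods have complexity of order $\min\{r,\sqrt\kappa\}\log(1/\varepsilon)$, whatever penalties they may use. In particular, no rule satisfying Assumption A converges superlinearly on all of $\mathcal P(r,\kappa)$. When $r\ge\sqrt\kappa$, none improves on the best fixed scalar penalty by more than a constant factor in the worst case.

These worst-case results are consistent with the gains that [7] reports on structured problems with poorly chosen initial penalties. The constants have not been optimized, and the proof does not cover randomized rules.
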